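# Superposition Needs Wide Heads: The Cost of Multi-Head Attention in Chain of Continuous Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer with continuous thoughts can decide reachability in an $n$-vertex graph of diameter $D$ in $D$ steps, by holding all reached vertices in superposition (Zhu et al., 2025). That construction uses one attention head of size at least $n$, whereas practical transformers divide their width among many small heads. We ask whether the speedup survives this division, and show that it does not. For two-layer transformers with $H$ heads of size $h$ that tolerate inverse-polynomial errors in their attention logits, we prove that $\tilde\Omega(n^2/(Hh^2))$ steps are necessary, already at diameter three. The bound allows arbitrary embedding dimension, MLPs, positional encodings and decoding rules. When $Hh\ge 10n$ and $h$ is at least logarithmic, a construction with $O((D+n^2/(Hh^2))\log n)$ thoughts matches it. Dividing a linear width among $H$ heads therefore costs $\tilde\Theta(H)$ thoughts. With heads of polylogarithmic size, continuous and discrete chains both need $\tilde\Theta(n)$ steps. The hard prompts have polynomial length and contain repeated edges. A second bound covers simple graphs and any depth, for models that cache each edge separately.

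## 1 Introduction

Chain of continuous thought (Hao et al., 2024) feeds a transformer's last hidden state back as its next input. Zhu et al. (2025) explained its advantage on directed graph reachability. In their construction, the $c$-th thought is the normalized sum of the embeddings of all vertices within distance $c$ of the root, and one attention head expands all these vertices at once. This takes $D$ steps, which they compare with an $O(n^2)$ bound for discrete chain of thought (CoT) (Merrill and Sabharwal, 2024).

Two dimensions are linear in $n$ in that construction: the width of the thought, and the size of the head that reads the edges. In practice they are very different. A model of width $d$ usually has $H$ heads of size $h=d/H$, and $h$ stays nearly constant as models grow. This raises the following question.

> *If the thought is wide enough to hold the whole superposition, can many small heads expand it as quickly as one large head?*

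We show that they cannot, and determine the loss up to logarithmic factors. The number of steps is governed by $Hh^2$. For two-layer transformers that tolerate small logit errors, on graphs of diameter three, we obtain the following picture.

| Heads | Number of steps |
|---|---|
| $O(1)$ heads of size $\Theta(n)$ | $\tilde O(1)$, the regime of Zhu et al. |
| $H$ heads of size $\Theta(n/H)$ | $\tilde\Theta(H)$ |
| Polylogarithmic size, total size $\Theta(n)$ | $\tilde\Theta(n)$, continuous or discrete |
| Polylogarithmic size and number | $\tilde\Omega(n^2)$ |

Intuitively, a search must find any edge that leaves the reached set, and there can be $\Theta(n^2)$ places where such an edge could be. The query of a small head can single out about $h$ sources, and its value can report about $h$ targets. The head thus inspects an $h\times h$ square of the adjacency matrix. If it tries to inspect much more, it also collects irrelevant edges, and slight changes to their weights erase the edge that matters. We prove that no choice of keys and values avoids this.

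### 1.1 Related works

**Continuous thought.** Xu and Sato (2025) compare latent and discrete reasoning through circuit classes at polynomial width. The closest work to ours is Dinh and Pham (2026). They prove that low-rank bilinear matching of token embeddings suffers interference, and that dividing the vocabulary among heads cannot remove it once the vocabulary size exceeds $d+H$. They also analyze how one expansion step fails during inference and training. Their multi-head obstruction disappears when the vocabulary fits in the width. Ours holds in that regime as well, applies to every algorithm the transformer might run, and gives a tight number of steps.

**Head size and head count.** Bhojanapalli et al. (2020) identified the rank bottleneck of small heads. Amsel et al. (2024) proved that one layer needs very many low-rank heads to approximate a nearest-neighbor function. These lower bounds concern a single attention layer. We measure how many reasoning steps compensate for small heads.

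**Lower bounds for CoT.** Reachability needs $\Omega(|E|\log|V|)$ steps under unique hard attention (Amiri Bavandpour et al., 2025), and $\Omega(|E|)$ steps in the constant-bandwidth BAPO model (Tomlinson et al., 2026). Neither model lets a head return a large superposition. Bounds for soft attention usually count the bits that cross a cut of the prompt (e.g., Sanford et al., 2024). That count depends on the heads through $Hh$, and two parties can decide reachability with $O(n\log n)$ bits by announcing newly reached vertices. Such counting therefore cannot yield our tradeoff.

**Techniques.** Our proof combines barycentric spanners (Awerbuch and Kleinberg, 2008) with the counting argument of sample compression (Littlestone and Warmuth, 1986). Making the first layer local is inspired by Hahn's (2020) restrictions for hard attention. Keeping two reasoning traces identical by masking their differences also appears in Tomlinson et al. (2026).

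## 2 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$ and assume that $n$ is sufficiently large. The symbol $\log$ denotes the binary logarithm, and tildes hide factors polylogarithmic in $n$. For an indexed family of vectors $(y_f)$ and a set $I$ of indices, let
$$Z(I)=\Big\{\sum_{f\in I}\lambda_fy_f:\ |\lambda_f|\le1\Big\},\qquad Z(\emptyset)=\{0\}.$$

**Transformer architectures.** Our constructions use the architecture of Zhu et al. (2025, Algorithms 1 and 2). It has orthonormal token embeddings, sinusoidal positional encoding, causal softmax attention, threshold MLPs and $\ell_2$ normalization.

Our lower bounds allow more. The initial state at a position is any function of the position and its input. There are $H$ heads in total over all layers. Head $g$ has *size* $h_g$: its query $q_i$, key $k_i$ and value $v_i$ lie in $\mathbb R^{h_g}$. They are arbitrary functions of $i$ and the state entering the layer at $i$. The head outputs
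$$\frac{\sum_{j\le i}\exp(\langle q_i,k_j\rangle+\xi_{g,i,j})\,v_j}{\sum_{j\le i}\exp(\langle q_i,k_j\rangle+\xi_{g,i,j})},\tag{1}$$
where $\xi=0$ in exact arithmetic. The next state at $i$ is any function of $i$, the previous state and the layer's head outputs at $i$. The dimension of the states is unrestricted. This model includes rotary position embeddings.

**Logit errors.** Fix $0<\delta\le1$. A *$\delta$-perturbation* is a rule that chooses each $\xi_{g,i,j}\in[-\delta,\delta]$ from the prompt and the computation so far. We let $\Lambda\ge1$ bound the Euclidean norms of all queries and keys, over all prompts of the permitted length and all $\delta$-perturbations.

## 3 Problem Formulations

**Graph reachability.** Following Zhu et al., a prompt has the form
$$\texttt{<s>}\ \ s_1\,t_1\,\texttt{<e>}\ \cdots\ s_m\,t_m\,\texttt{<e>}\ \ \texttt{<Q>}\,c_1\,c_2\,\texttt{<R>}\,r,$$
with vertices in $[n]$. Each triple $s_j\,t_j\,\texttt{<e>}$ is an *entry* and lists a directed edge. A prompt is *valid* if exactly one of the candidates $c_1,c_2$ is reachable from the root $r$. The task is to output that candidate. A prompt is *simple* if it has no self-loops or repeated edges. The diameter is the largest finite distance in the graph.

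**Reasoning steps.** The transformer generates $C$ further inputs, receives the token $\texttt{<A>}$, and answers. In the lower bounds, each generated input and the answer may be any function of the latest final state and a random seed. Continuous thoughts and sampled tokens are both covered.

The first $3m+1$ positions are the *list positions*. The other $C+6$ are the *reading positions*.

**Robust solutions.** A transformer solves a valid prompt *$\delta$-robustly* if it is correct with probability at least $2/3$ under every $\delta$-perturbation.

**Edge-local transformers.** A transformer is *edge-local* if, in exact arithmetic, its keys and values at each list position depend only on that position and the entry containing it. The construction of Zhu et al. is edge-local. Our main theorem does not assume this property.

## 4 Theoretical Results

Section 4.1 introduces our basic tool, and Section 4.2 uses it to bound what one head can inspect. The lower bounds follow in Section 4.3 and the matching constructions in Section 4.4. Longer proofs are given in Appendix A.

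### 4.1 Anchors

Fix a query $q$ of a head of size $h$. The *contribution* of position $j$ is
$$y_j=e^{\langle q,k_j\rangle}(v_j,1)\in\mathbb R^{h+1}.$$
The sum of the contributions determines the output (1). Multiplying $y_j$ by $1+\lambda$ amounts to adding $\ln(1+\lambda)$ to its logit, and
$$|\lambda|\le\delta/4\quad\Longrightarrow\quad|\ln(1+\lambda)|\le\delta/2.\tag{2}$$
A contribution can therefore be cancelled whenever it is a combination of the others with small coefficients.

We say that sets $I_1,\dots,I_R$ *cover* a vector $y$ if $y\in Z(I_\rho)$ for every $\rho$. If the sets are disjoint, averaging the $R$ representations gives $y\in\frac1RZ(\bigcup_\rho I_\rho)$.

**Lemma 1 (Anchors).** *Let $(y_f)_{f\in F}$ be a finite family in $\mathbb R^k$, and let $R\ge1$ be an integer. There are disjoint sets $I_1,\dots,I_R\subseteq F$, each of size at most $k$, that cover $y_f$ for every $f$ outside their union.*

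*Proof.* Among the bases of the span that consist of members of the family, let $I_1$ index one of maximum volume. By Cramer's rule, every member has coordinates in $[-1,1]$ in this basis. Remove $I_1$ and repeat, using the empty set whenever the span is $\{0\}$. ∎

We call $(I_1,\dots,I_R)$ an *anchor system* and its elements *anchors*.

### 4.2 One head inspects only a small square

Consider a bipartite graph that has every edge outside a random rectangle $S\times T$. The next lemma says that nearly every edge inside the rectangle can be imitated by edges outside it, however the edges are encoded.

**Lemma 2 (Few edges stand out).** *Let $|A|=|B|=N$, and fix vectors $(y_e)_{e\in A\times B}$ in $\mathbb R^k$. For an integer $R\ge1$ and $0<\varepsilon<1$, put*
$$K=Rk\log(N^2+1)+\log(1/\varepsilon).$$
*Let $S\subseteq A$ and $T\subseteq B$ be independent uniformly random subsets. With probability at least $1-\varepsilon$, all but at most $K^2$ pairs $e\in S\times T$ satisfy*
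$$y_e\in\tfrac1R\,Z\big((A\times B)\setminus(S\times T)\big).\tag{3}$$

*Proof.* There are at most $(N^2+1)^{Rk}$ tuples $\mathcal I=(I_1,\dots,I_R)$ of subsets of $A\times B$ of size at most $k$. For each tuple, let $U(\mathcal I)$ be the set of pairs outside its union whose vectors it does not cover. This set does not depend on $S$ or $T$.

If $|U(\mathcal I)|>K^2$, then $U(\mathcal I)$ meets more than $K$ rows or more than $K$ columns. It then lies inside $S\times T$ with probability at most $2^{-K}$. By a union bound, with probability at least $1-\varepsilon$, every $U(\mathcal I)$ contained in $S\times T$ has size at most $K^2$.

Now take an anchor system $\mathcal I$ for the pairs outside $S\times T$. By Lemma 1, $U(\mathcal I)\subseteq S\times T$, so $|U(\mathcal I)|\le K^2$. Every other pair in $S\times T$ is covered, and hence satisfies (3). ∎

### 4.3 Small heads need many thoughts

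Let $N=\lfloor n/5\rfloor$. Our hard graphs have four layers $\{r\}$, $A$, $B$ and $\{c_1,c_2\}$, with $|A|=|B|=N$. Every vertex $v\ne r$ of these layers also has a twin $v'$. This uses $4N+5\le n$ vertices.

A *slot* is a designated entry of the list, assigned to one possible edge between consecutive layers. Each pair $e\in A\times B$ has $W$ slots, written $(e,1),\dots,(e,W)$. Each possible edge out of $r$ or into a candidate has one slot. There are $\nu=WN^2+3N$ slots in all.

For $x\in\{0,1\}^\nu$, the prompt $w(x)$ lists the edge of slot $\alpha$ in that slot if $x_\alpha=1$. Every other entry holds a fixed *idle* edge, which is either a self-loop or an edge from a layer vertex to a twin of the next layer. All these graphs have diameter at most three, and idle edges never help to reach a candidate.

**Definition 1.** The family $(w(x))$ is *separated* for a transformer if the following holds. There is a map $\sigma$ from list positions to slots or $\bot$, and for each $x$ a $\delta$-perturbation of the attention computed at list positions, such that all keys and values at list position $i$ depend on $x$ only through $x_{\sigma(i)}$. They are constant if $\sigma(i)=\bot$.

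**Proposition 1.** *Suppose a transformer has a separated family with parameter $W$ and solves its valid members $\delta$-robustly in $C$ steps. With $R=\lceil 8/(\delta W)\rceil$,*
$$(C+6)\sum_{g=1}^Hh_g^2=\Omega\!\left(\frac{n^2}{R^2\log^2(n\Lambda/\delta)}\right).$$

*Proof sketch.* Connect the root to $S$, connect one half of $T$ to each candidate, and list all edges of $A\times B$ outside $S\times T$. One extra edge inside $S\times T$ now decides the answer. By Lemma 2, each use of head $g$ can notice only about $(Rh_g)^2$ choices of this edge, up to logarithmic factors. If the edge is never noticed, a perturbation makes the entire reasoning trace independent of it. The full proof is in Appendix A.1. ∎

A general first layer might combine many edges before reasoning begins. Padding prevents this.

**Lemma 3 (Padding makes the first layer local).** *Every two-layer transformer with $\sum_gh_g^2\le n^2$ has a separated family with $W=\lceil8/\delta\rceil$ and $m=\lfloor(n/\delta)^{20}\rfloor$ entries.*

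*Proof sketch.* Fill the list with random self-loops. The anchors of each first-layer query can cancel changes in all but $\mathrm{poly}(n/\delta)\log m$ entries. If the slots are scattered sparsely enough, no position notices two of them. The full proof is in Appendix A.2. ∎

**Theorem 1 (Main lower bound).** *Suppose a two-layer transformer with head sizes $h_1,\dots,h_H$ solves, $\delta$-robustly and in $C$ steps, every valid prompt on $n$ vertices with diameter at most three and at most $(n/\delta)^{20}$ entries. Then*
$$(C+6)\sum_{g=1}^Hh_g^2=\Omega\!\left(\frac{n^2}{\log^2(n\Lambda/\delta)}\right).$$

*Proof.* We may assume $\sum_gh_g^2\le n^2$. Apply Proposition 1 to the family of Lemma 3, for which $R=1$. ∎

**Theorem 2 (Simple graphs, any depth).** *Suppose an edge-local transformer of any depth solves, $\delta$-robustly and in $C$ steps, every valid simple prompt describing an acyclic graph on $n$ vertices of diameter at most three. Then*
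$$(C+6)\sum_{g=1}^Hh_g^2=\Omega\!\left(\frac{\delta^2n^2}{\log^2(n\Lambda/\delta)}\right).$$

*Proof.* Take $W=1$ and make every entry a slot. Let the idle edge in the slot of $(u,v)$ be $(u,v')$. These prompts are simple and acyclic. Edge-locality makes the family separated, with no perturbation and with $\sigma(i)$ the slot containing $i$. Apply Proposition 1 with $R=\lceil8/\delta\rceil$. ∎

### 4.4 Matching constructions

Let $a_0$ be a sufficiently large constant, and let $T_{\max}$ bound the total sequence length. Both constructions below are edge-local, have MLPs of constant depth and polynomial size, and have $\Lambda=\mathrm{poly}(n,T_{\max})$. Both are correct with certainty under every $1$-perturbation.

**Theorem 3 (Superposition with small heads).** *Let $a_0\log n\le h\le n$ and $Hh\ge10n$. There is a two-layer transformer with at most $H$ heads of size $h$ and embedding dimension $O(Hh)$ that solves every valid prompt of diameter $D$ with any number*
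$$C\ge a_0\Big(D+\frac{n^2}{Hh^2}\Big)\log n$$
*of continuous thoughts.*

*Proof sketch.* The thought stores the state of a breadth-first search. Each head is responsible for a block of $h$ targets and for $\Theta(h/\log n)$ frontier vertices selected by hashing. Together the heads can expand about $Hh^2/(n\log n)$ vertices per step, and no vertex is expanded twice. The full proof is in Appendix A.3. ∎

**Proposition 2 (Discrete tokens).** *Let $a_0\log n\le h\le n$. There is a two-layer transformer with $O(n/h)$ heads of size $h$, and with embedding dimension and vocabulary size $O(n)$, that solves every valid prompt with $2n$ greedily decoded tokens.*

The proof is in Appendix A.4. Combining these constructions with Theorem 1 answers our question.

**Corollary 1.** *Let $\delta=n^{-a}$ for a constant $a\ge0$, and let $\Lambda$ be a sufficiently large polynomial in $n$. Consider $\delta$-robust two-layer transformers on the prompts of Theorem 1, with $H$ and $h$ as in Theorem 3. The least possible number $C$ of continuous thoughts satisfies*
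$$C+6=\tilde\Theta\Big(1+\frac{n^2}{Hh^2}\Big).$$
*If $Hh=\Theta(n)$, this is $\tilde\Theta(H)$. For polylogarithmic $h$ and a sufficiently large linear total size $Hh$, continuous and discrete chains both have optimal length $\tilde\Theta(n)$.*

### 4.5 Discussions

**Width as a substitute for head size.** To finish in $\tilde O(1)$ thoughts at constant diameter, heads of size $h$ need total size $Hh=\tilde\Theta(n^2/h)$. For polylogarithmic $h$, this is essentially the size of the whole adjacency matrix.

**Role of the tolerance.** Some precision assumption is necessary in our general model. In exact arithmetic, one head of size one can encode the whole prompt in a real number, which an arbitrary MLP can then decode. Theorem 1 loses only logarithmic factors in $1/\delta$, but it uses prompts longer than $1/\delta$. We have not optimized the exponent 20. Theorem 2 needs no padding and loses a factor $\delta^2$ instead. Both theorems concern worst-case errors. They make no claim about one particular rounding rule or about independent noise.

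## 5 Conclusions

We determined, up to logarithmic factors, what dividing attention into heads costs a robust two-layer transformer that searches a graph of small diameter. A wide thought can store the reached set, but expanding that set quickly also requires a large sum of squared head sizes. Three questions remain open:

1. Does Theorem 1 extend to deeper transformers that preprocess the edge list, possibly at larger diameter?
2. Does it hold on simple graphs with inverse-polynomial tolerance?
3. Do trained models show the same dependence on $Hh^2$ on dense graphs?

## A Missing Proofs

### A.1 Proof of Proposition 1

We may assume $H\le n^2$, since otherwise the bound is trivial. Note that $2/(RW)\le\delta/4$.

**Reducing to finitely many queries.** For each head $g$, fix a $\frac{\delta}{2\Lambda}$-net $\mathcal N_g$ of the ball of radius $\Lambda$ in $\mathbb R^{h_g}$, with $|\mathcal N_g|\le(1+4\Lambda^2/\delta)^{h_g}$. Replacing a query by a nearest net point changes each logit by at most $\delta/2$.

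A *read* is a pair $(g,\hat q)$ with $\hat q\in\mathcal N_g$. For a read, a slot $\alpha$ and $\beta\in\{0,1\}$, define
$$y_\alpha^\beta=\sum_{i:\,\sigma(i)=\alpha}e^{\langle\hat q,k_i^\beta\rangle}(v_i^\beta,1)\in\mathbb R^{h_g+1}.$$
Here $k_i^\beta$ and $v_i^\beta$ are the key and value of head $g$ at position $i$ when $x_\alpha=\beta$. They are well defined because the family is separated. Put
$$\varepsilon_g=\frac1{4HN^2|\mathcal N_g|},\qquad K_g=R(h_g+1)\log(N^2+1)+\log\frac1{\varepsilon_g}.$$
Then
$$K_g=O\big(Rh_g\log(n\Lambda/\delta)\big).\tag{4}$$

**Choosing one rectangle for all reads.** A vector $o\in[W]^{A\times B}$ selects one slot for each pair. Given a read, $o$, $S$ and $T$, let $u(o)$ count the pairs in $S\times T$ that violate (3) for the family $(y^1_{(e,o_e)})_{e\in A\times B}$.

For each fixed $o$, Lemma 2 gives $\Pr_{S,T}[u(o)>K_g^2]\le\varepsilon_g$. Taking $o$ uniformly at random, Markov's inequality gives
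$$\Pr_{S,T}\Big[\Pr_o\big[u(o)>K_g^2\big]>N^{-2}\Big]\le N^2\varepsilon_g.$$
The right sides sum to $1/4$ over all reads. Also, $u(o)\le N^2$ always, and $|S|,|T|\ge N/3$ with probability tending to one. We can therefore fix $S$ and $T$, both of size at least $N/3$, such that every read satisfies
$$\mathbb E_o\,u(o)\le K_g^2+1\le2K_g^2.\tag{5}$$

**The base prompt.** Partition $T$ into sets $T_1,T_2$ of size at least $N/7$ each. Define $x^\circ$ by switching on exactly the following slots:

- the slot of $(r,a)$ for each $a\in S$;
- the slot of $(b,c_i)$ for each $b\in T_i$ and $i\in\{1,2\}$;
- all slots of the pairs in $(A\times B)\setminus(S\times T)$.

Call the slots of pairs in $S\times T$ *dormant*. In $w(x^\circ)$, the root reaches no vertex of $T$, so it reaches neither candidate. Switching on one dormant slot of $S\times T_i$ gives a valid prompt with answer $c_i$.

A dormant slot $\alpha$ is *hidden* from a read if
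$$y_\alpha^0-y_\alpha^1=\sum_{\alpha'\ne\alpha}\lambda_{\alpha'}\,y_{\alpha'}^{x^\circ_{\alpha'}}\qquad\text{for some }|\lambda_{\alpha'}|\le\delta/4.\tag{6}$$

**Claim.** *All but at most $5WK_g^2$ dormant slots are hidden from a given read $(g,\hat q)$.*

We first represent $y_\alpha^1$. Call $o$ *good for* $\alpha$ if $y_\alpha^1$ is a combination of the vectors $y^1_{(f,o_f)}$, $f\notin S\times T$, with coefficients of absolute value at most $1/R$. Let $p_\alpha$ be the probability that a uniform $o$ is not good for $\alpha$.

Goodness depends only on the coordinates of $o$ outside $S\times T$. Hence, by (5),
$$\sum_{\alpha\text{ dormant}}p_\alpha=W\,\mathbb E_o\,u(o)\le2WK_g^2.$$
So at most $4WK_g^2$ dormant slots have $p_\alpha>1/2$.

For any other dormant slot, average the representations of $y_\alpha^1$ over all good $o$. Conditioned on goodness, a given slot $(f,j)$ is selected with probability at most $2/W$. Its coefficient in the average is thus at most $2/(RW)\le\delta/4$ in absolute value. This representation uses only slots that are on in $x^\circ$.

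To represent $y_\alpha^0$, apply Lemma 1 with $RW$ sets to the vectors $y^0_{\alpha'}$ of the dormant slots. There are at most $RW(h_g+1)\le WK_g^2$ anchors. For every other dormant $\alpha$, the vector $y_\alpha^0$ is a combination of the anchors' vectors with coefficients of absolute value at most $1/(RW)$.

The two representations use disjoint sets of slots, and neither uses $\alpha$. Subtracting them gives (6), which proves the claim.

**Two runs that agree.** Fix the random seed. At list positions, always use the perturbations of Definition 1.

The *reference run* has prompt $w(x^\circ)$. Whenever a head $g$ has query $q$ at a reading position, we take a nearest net point $\hat q$, with a fixed rule for ties. We then add $\langle\hat q-q,k_j\rangle$ to the logit of every list position $j$. This run makes $C+6$ reads per head.

Now switch on a dormant slot $\alpha$ and round queries in the same way. In addition, whenever $\alpha$ is hidden from the current read, add $\ln(1+\lambda_{\sigma(j)})$ to the logit of list position $j$. The coefficients come from (6), with $\lambda_\alpha=\lambda_\bot=0$. By (2), the total change in any logit is at most $\delta$.

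For such a read, the total contribution of the slots is
$$y_\alpha^1+\sum_{\alpha'\ne\alpha}(1+\lambda_{\alpha'})\,y_{\alpha'}^{x^\circ_{\alpha'}}=y_\alpha^0+\sum_{\alpha'\ne\alpha}y_{\alpha'}^{x^\circ_{\alpha'}},$$
which equals their contribution on the base prompt. Positions with $\sigma(j)=\bot$ contribute equally on both prompts.

Suppose that $\alpha$ is hidden from every read of the reference run. Induction over reading positions and layers then shows that the two runs have identical states at all reading positions. They therefore give the same answer.

**Counting.** Choose $i\in\{1,2\}$ such that the reference run answers $c_i$ with probability at most $1/2$ over the seed. Let $\alpha$ be uniform among the dormant slots of $S\times T_i$, of which there are at least $WN^2/21$. By the claim, the perturbed run gives the correct answer $c_i$ with probability at most
$$\frac12+\frac{105\,(C+6)\sum_gK_g^2}{N^2}.$$
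Robustness requires this to be at least $2/3$. Hence $(C+6)\sum_gK_g^2\ge N^2/630$, and (4) completes the proof. ∎

### A.2 Proof of Lemma 3

We have $H\le n^2$, and every contribution has dimension at most $k:=n+1$. Put
$$R_0=\lceil16\nu/\delta\rceil+2,\qquad L=\ln(4mnH).$$
Start from the list whose entries are the self-loops $(z_1,z_1),\dots,(z_m,z_m)$, with the $z$'s independent and uniform in $[n]$. These will be the idle edges.

**Critical entries.** A *probe* consists of a list position $i$, a token allowed at $i$, and a first-layer head. There are at most $4mnH$ probes. A probe determines a query. It therefore determines the contribution $y_{j,\tau}$ of each possible token $\tau$ at each position $j<i$, independently of the $z$'s.

For each probe, take an anchor system with $R_0$ sets for the actual contributions of the positions $j<i$ in the idle list. Call an entry *critical* for the probe if it contains any of the following:

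- the position $i$;
- an anchor;
- a vertex position $j<i$ such that $y_{j,v}$ is not covered for some $v\in[n]$.

**Few entries are critical.** Fix a probe and a possible anchor system, described by $R_0$ sets of at most $k$ position–token pairs. There are at most $(4mn)^{R_0k}$ such descriptions. The description determines the set $U$ of entries that satisfy the third condition and contain no anchor.

If the description is the actual anchor system, then the actual contribution of every non-anchor position is covered. So, for each entry of $U$, its vertex $z$ must avoid one specified value. This has probability at most $(1-1/n)^{|U|}\le e^{-|U|/n}$.

There are at most $e^{(R_0k+1)L}$ pairs of a probe and a description. By a union bound, we can fix the idle list so that $|U|\le n(R_0k+1)L$ for the actual anchor system of every probe. Each probe then has at most
$$1+R_0k+n(R_0k+1)L\le4nR_0kL$$
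critical entries.

Call an entry *critical for position $i$* if it is critical for one of the at most $nH$ probes at $i$, or contains $i$. The number of such entries is at most $P=4n^2HR_0kL$.

**Placing the slots.** Assign the $\nu$ slots to distinct entries uniformly at random. The probability that some list position has two slots among its critical entries is at most
$$(3m+1)\binom\nu2\Big(\frac Pm\Big)^2\le\frac{2\nu^2P^2}{m}.$$
Here $\nu=O(n^2/\delta)$, $R_0=O(n^2/\delta^2)$ and $P=O(n^7\delta^{-2}L)$, with $L=O(\log(n/\delta))$. The probability is therefore $O(n^{18}\delta^{-6}L^2/m)$, which is below one for large $n$.

Fix a placement for which no position has two critical slots. Let $\sigma(i)$ be the slot that is critical for $i$, or $\bot$ if there is none. If $i$ lies in a slot, that slot is $\sigma(i)$. Thus the token at $i$, and with it the first-layer keys and values at $i$, depend only on $x_{\sigma(i)}$.

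**Cancelling the other slots.** Fix $x$, a list position $i$ and a first-layer head. Let $x'$ agree with $x$ at $\sigma(i)$ and be zero elsewhere. The prompts $w(x)$ and $w(x')$ give the same probe at $i$.

Before $i$, they differ in at most $2\nu$ vertex positions, all in non-critical entries. The difference between their total contributions is therefore a signed sum of at most $4\nu$ covered vectors.

Anchors lie in critical entries. Hence the only anchors whose tokens in $w(x)$ can differ from the idle list are the two vertex positions of slot $\sigma(i)$. At least $R_0-2$ anchor sets are thus intact in $w(x)$. Averaging over these sets writes the difference as a combination of their contributions, with coefficients of absolute value at most
$$\frac{4\nu}{R_0-2}\le\frac\delta4.$$

By (2), a $\delta$-perturbation of these anchors' logits makes the head's output at $i$ on $w(x)$ equal to its exact output on $w(x')$. Do this for every list position and first-layer head; these choices involve disjoint sets of logits. The state entering the second layer at $i$ now depends only on $x_{\sigma(i)}$, and so do the second-layer keys and values. ∎

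### A.3 Proof of Theorem 3

We use a standard hashing fact. Let $\ell=\lceil2\log(4n)\rceil$.

**Lemma 4.** *For each integer $1\le\kappa\le n$ there are maps $f_1,\dots,f_\ell:[n]\to[8\kappa]$ such that every $F\subseteq[n]$ satisfies $\max_j|f_j(F)|\ge\min(|F|,\kappa)/2$.*

*Proof.* It suffices to treat sets of size $1\le u\le\kappa$. Under a random map, each element collides with an earlier one with conditional probability at most $1/8$. More than $u/2$ collisions occur with probability at most $2^u8^{-u/2}=2^{-u/2}$. For $\ell$ independent maps, the probability that some set fails under all of them is at most $\sum_{u\ge1}n^u2^{-u\ell/2}\le1/3$. ∎

**Parameters.** Divide $[n]$ into $\lceil n/h\rceil$ *blocks* of size at most $h$. Put
$$k=\Big\lfloor\frac{h-1}{2\ell}\Big\rfloor,\qquad G=\Big\lfloor\frac{H-3}{\lceil n/h\rceil}\Big\rfloor,\qquad\kappa=\min\{n,\lfloor Gk/8\rfloor\}.$$
The hypotheses give $k\ge8$, $G\ge1$ and $G=\Omega(Hh/n)$. Hence
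$$\frac n\kappa=O\Big(1+\frac{n^2\log n}{Hh^2}\Big).\tag{7}$$
Divide the buckets $[8\kappa]$ into at most $G$ *groups* of size at most $k$.

**Representation.** Tokens have one-hot embeddings. Positional encodings, head outputs and MLP outputs occupy separate coordinates. Each MLP outputs a fixed list of fields of two kinds:

- A *bit* is $(1,0)$ or $(0,1)$.
- A *pointer* is $(\phi_v,0)$ for a vertex $v$, or the empty pointer $(0,0,1)$. Here $\phi_v=(\cos\frac{2\pi v}n,\sin\frac{2\pi v}n)$.

Every field is a unit vector. Normalization therefore multiplies by a known constant, which we absorb into the next weights. For $u\ne v$, we have $\langle\phi_u,\phi_v\rangle\le\cos(2\pi/n)\le1-8/n^2$.

The MLPs first compare input coordinates with fixed positive thresholds. They then perform set operations, table lookups, counting, comparisons and selection of least elements. These operations have constant-depth threshold circuits of polynomial size. Such a circuit is an MLP whose first activation is $\mathbb 1\{x\ge1/2\}$ and whose later activations are $\mathbb 1\{x\ge0\}$, with a zero row supplying the constant one. The last linear map writes the fields.

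**First layer attention.** Three heads attend to offsets $a=1,2,3$. Their values are nonzero $O(\log n)$-bit codes of the tokens, with code zero for a thought. The first head also copies the answer bits of a thought, defined below.

The sinusoidal encoding with integer base $M$ contains $(\cos(i/M),\sin(i/M))$. Rotating the key gives the logit $\eta\cos((i-j-a)/M)$. Mahler (1953) proved that $|\pi-p/q|>q^{-42}$ for all positive integers $p$ and $q\ge2$. Hence the cosine at $j=i-a$ exceeds every other one by $1/\mathrm{poly}(T_{\max})$.

With $\eta=\mathrm{poly}(T_{\max})$, position $i-a$ receives weight above $3/4$ under every $1$-perturbation. Thresholding at $1/2$ recovers the copied bits exactly.

**First layer MLP.** At each $\texttt{<e>}$, the MLP writes one-hot descriptions of the source and target. At $\texttt{<s>}$, it sets a flag. These bits are zero at all other positions.

The search state consists of the two candidates and three sets: the reached set $X$, the unexpanded part $F$ of the current level, and the discovered part $F'$ of the next level. A thought carries this state in $O(n)$ bits. The root position is recognized by the preceding $\texttt{<R>}$. It reads the candidates at offsets 2 and 3, and starts with $X=F=\{r\}$ and $F'=\emptyset$.

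At the root and at each thought, the MLP chooses $j^*$ maximizing $|f_j(F)|$. It forms a batch $Q$ from the least vertex of $F$ in each occupied bucket of $f_{j^*}$, and removes $Q$ from $F$. It also writes a pointer $p_{j,b}$ for each $j\in[\ell]$ and bucket $b$. If $j=j^*$ and $b$ is occupied, this pointer names the vertex of $Q$ in bucket $b$. Otherwise it is empty.

**Second layer attention.** There is one head for each group $\Gamma$ and block $J$. Let $\tau=n^2\ln(2T_{\max})$.

- The query lists the first two coordinates of $p_{j,b}$ for all $j\in[\ell]$ and $b\in\Gamma$, followed by a constant one. Its dimension is at most $2k\ell+1\le h$.
- The key of an edge token with source $s$ has $\tau\phi_s$ in each place $(j,b)$ with $f_j(s)=b$, and is zero elsewhere. The key of $\texttt{<s>}$ is $\tau$ in the last coordinate.
- The value of an edge token with target $t\in J$ is the one-hot vector of $t$ within $J$.

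All other keys and values are zero. These vectors are linear in the first layer's output.

Call an edge *selected* if its source lies in $Q$ and has its $f_{j^*}$-bucket in $\Gamma$. The logit equals $\tau$ at $\texttt{<s>}$ and at the selected edges. Every other logit is at most $\tau(1-8/n^2)$.

Under a $1$-perturbation, output coordinate $t$ is thus at least $e^{-2}/T_{\max}$ if a selected edge ends at $t$. Otherwise it is at most $e^2T_{\max}(2T_{\max})^{-8}$. The threshold $1/(10T_{\max})$ separates these cases. Together, the heads determine the set $N^+(Q)$ of out-neighbors of $Q$ exactly.

**Second layer MLP.** The MLP adds $N^+(Q)\setminus X$ to both $F'$ and $X$. If $F$ is empty, it replaces $(F,F')$ by $(F',\emptyset)$. It outputs the new state together with *answer bits*, which hold the code of a candidate in $X$ if there is one.

At $\texttt{<A>}$, both MLPs pass on the answer bits copied from the last thought. The readout scores each token by the number of bits on which its code agrees with them.

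**Size and number of steps.** There are at most $3+G\lceil n/h\rceil\le H$ heads. The embedding dimension is $O(n+\kappa\ell+Hh)=O(Hh)$.

By Lemma 4, each step removes at least $\min(|F|,\kappa)/2$ vertices from $F$. A level with $n_i$ vertices therefore takes at most $2n_i/\kappa+\log\kappa+1$ steps. All vertices within distance $D$ belong to $X$ after at most $2n/\kappa+D(\log n+1)$ steps, and $X$ contains only reachable vertices. Equation (7) gives the theorem. ∎

### A.4 Proof of Proposition 2

Add the tokens $\mathrm{open}(v)$ and $\mathrm{close}(v)$ for each vertex $v$, and one waiting token. Represent edges as in Appendix A.3.

Add $\lceil2n/h\rceil$ first-layer heads with zero queries, whose values together form the one-hot vector of an open or close token. Under a $1$-perturbation, a coordinate of their output is at least $e^{-2}/T_{\max}$ if that token has appeared, and is zero otherwise. The first MLP thus recovers the set $X$ of opened vertices and the set $Y$ of closed vertices.

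The root position emits $\mathrm{open}(r)$. At each generated position, the first MLP writes one pointer, to the least $v\in X\setminus Y$. One second-layer head per block finds $N^+(v)$ as in Appendix A.3, using this single pointer as its query and $\tau\phi_s$ as the edge key.

The transformer then emits $\mathrm{open}(t)$ for the least $t\in N^+(v)\setminus X$, or $\mathrm{close}(v)$ if there is no such $t$. It emits the waiting token once $X=Y$.

Each vertex is opened and closed at most once, so after $2n$ steps $X$ is the reachable set. At $\texttt{<A>}$, two more first-layer heads copy the candidates from the fixed offsets $2n+3$ and $2n+4$. The transformer outputs the one that lies in $X$. ∎
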